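\documentclass[english,conference]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bB}{\bm{B}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sH}{{\mathsf{H}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sinc}{sinc}
\allowdisplaybreaks

\title{On the Worst Case of Super-Resolution: When Equispaced Sources Maximize the Cram\'er--Rao Bound}
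\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which arrangement of $r$ point sources with a given minimal separation is the hardest to resolve. For $N$ trigonometric moments ($N$ odd), any $r\le N/2$ and any prescribed separation up to $1/(8N)$, we prove that equispaced sources are the exact and only worst case. They maximize the largest eigenvalue, the trace and the largest diagonal entry of the Cram\'er--Rao bound on the locations. For separations up to $1/(16N)$ and any $r\le N$, they also minimize the smallest singular value of the Vandermonde matrix. Neither threshold depends on $r$. The proof rests on the fact that a short box has no useful Beurling--Selberg minorant with many prescribed zeros. For totally positive point spread functions of finite slope energy, equispaced sources maximize the bound on each location at every separation. For the Gaussian, we also find the optimal lower bound, uniform in $r$, on the smallest eigenvalue of the full Fisher information matrix.
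\end{abstract}

\section{Introduction}

Super-resolution is the estimation of the amplitudes and locations of point sources from blurred and noisy data. Its guarantees are usually stated in terms of the minimal separation between the sources. Such a guarantee must cover the least favorable arrangement with that separation, so its best possible form is known only when that arrangement is known.

Ferreira Da Costa and Mitra~\cite{FM} proposed to measure the difficulty of the problem by the worst case of the Fisher information matrix (FIM). With $N$ moments and separation $\alpha/N$, they bounded its smallest eigenvalue from below for $\alpha\ge3.54$, using a second-order Beurling--Selberg minorant. Hockmann~\cite{Hock} proved their conjecture that the transition occurs at $\alpha=2$. Below the transition no bound is uniform in the number $r$ of sources, and the minorant method gives nothing. This range contains every separation below the Rayleigh length $1/N$.

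The natural candidate for the worst case is a single block of equispaced sources. It is the standard example in converse bounds. Its optimality is not obvious, because the Dirichlet kernel oscillates and moving two sources apart can make them harder to resolve. This paper proves its optimality for every number of sources, once $\alpha$ is below an absolute constant.

\subsection{Contributions and Organization of the Paper}

Section~\ref{sec:worst} sets up the problem, reviews earlier work and states three results.
\begin{itemize}
\item Theorem~\ref{thm:fourier}, the main result, concerns the model of~\cite{FM}. Equispaced sources are the exact worst case of the Cram\'er--Rao lower bound (CRLB) on the locations for $\alpha\le1/8$ and $r\le N/2$. They are the exact worst case of the Vandermonde matrix for $\alpha\le1/16$ and $r\le N$.
\item Theorem~\ref{thm:tp} concerns totally positive point spread functions (PSFs), at every separation. It covers the CRLB of each location and, for the Gaussian, the smallest eigenvalue of the kernel matrix.
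\item Theorem~\ref{thm:gauss} gives the optimal stability constant, in the sense of~\cite{FM}, for the Gaussian PSF. It also gives the optimal constant for the locations when the autocorrelation of the PSF is a mixture of centered Gaussians.
\end{itemize}
Section~\ref{sec:worst} ends by reducing Theorem~\ref{thm:fourier} to one inequality, Lemma~\ref{lem:removal}. Section~\ref{sec:band} proves that lemma and Theorem~\ref{thm:gauss} by bandlimited approximation. Section~\ref{sec:tp} proves Theorem~\ref{thm:tp}, and Section~\ref{sec:concl} lists what remains open.

\subsection{Notation and Definitions}

Let $\bbT=\bbR/\bbZ$ and $N=2n+1$. The minimal distance between the entries of $\btau$, on $\bbT$ or on $\bbR$, is $\Delta(\btau)$. We write $x_+=\max(x,0)$ and $\sinc x=\sin(\pi x)/(\pi x)$. The matrix $|\bB|$ has entries $|B_{ij}|$. A function is $1$-\emph{bandlimited} if its Fourier transform vanishes outside $[-1,1]$.

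Let $\cH$ be the span of the functions $e^{\mathrm{i}2\pi kt}$ with $k=-n,\dots,n$. Let $\cH'$ be their span with $k=-n+\frac12,\dots,n-\frac12$. Both carry the norm of $L_2(0,1)$. For $x\in\bbT\setminus\{0\}$ put
\begin{equation}\label{eq:phi}
\phi_x(t)=\frac{\sin\pi(x-t)}{\sin\pi x}=\cos\pi t-\cot(\pi x)\sin\pi t .
\end{equation}
The elements of $\cH$ that vanish at $x$ are exactly the products $\phi_xg$ with $g\in\cH'$. Zeros are always counted with multiplicity.

\section{The Worst Case of Super-Resolution}\label{sec:worst}

\subsection{Signal Model}

One observes $\sum_{\ell=1}^r c_\ell\bv_0(\tau_\ell)$ in white Gaussian noise of level $\sigma^2$, with $|c_\ell|\ge1$. We consider two models.

In the \emph{Fourier model} of~\cite{FM}, $\tau\in\bbT$ and $\bv_0(\tau)=N^{-1/2}[e^{-\mathrm{i}2\pi k\tau}]_{|k|\le n}$. We set $\delta=\alpha/N$.

In the \emph{convolution model}, $\tau\in\bbR$ and $\bv_0(\tau)=\psi(\cdot-\tau)$. The PSF $\psi$ is real, has unit norm in $L_2(\bbR)$, and satisfies $\psi'\in L_2(\bbR)$. Its autocorrelation is $K(t)=\int\psi(s)\psi(s-t)\,ds$. We set $\delta=\alpha$.

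In both models, $\btau$ is $\alpha$-\emph{separated} if $\Delta(\btau)\ge\delta$, and the \emph{equispaced} configuration is
\[
\btau^0=(0,\delta,\dots,(r-1)\delta).
\]
Let $\bv_1(\tau)$ be the derivative of $\bv_0(\tau)$, scaled to unit norm. Let $\bV_0$ and $\bV_1$ have columns $\bv_0(\tau_\ell)$ and $\bv_1(\tau_\ell)$, and let $\bW=[\bV_0,\bV_1]$. With the conventions of~\cite{FM}, the FIM is
\[
\bJ=\sigma^{-2}\diag(\bm1,\bc)^\sH\,\bW^\sH\bW\,\diag(\bm1,\bc).
\]
We study two real symmetric $r\times r$ matrices:
\begin{align*}
\bB_1(\btau)&=(\bV_0^\sH\bV_0)^{-1},\\
\bB_2(\btau)&=\text{lower right block of }(\bW^\sH\bW)^{-1}.
\end{align*}
The CRLB on the amplitudes, when the locations are known, is $\sigma^2\bB_1$. The CRLB on the locations, when the amplitudes are unknown, is $\sigma^2\diag(\bc)^{-1}\bB_2\diag(\bc)^{-\sH}$. Its diagonal entries and its norm are largest when all $|c_\ell|=1$, so only the dependence on $\btau$ is at issue. In the Fourier model, $\bB_\mu$ exists when $\mu r\le N$.

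\subsection{Earlier Bounds on the Worst Case}

Donoho~\cite{Don} initiated the minimax study of super-resolution on a grid. Moitra~\cite{Moi} located the transition of $\bV_0$ at $\alpha=1$. For small $\alpha$, the worst-case order $\alpha^{r-1}$ of $\sigma_{\min}(\bV_0)$ is known~\cite{DN,LL,BDGY}, and the dependence of the constants on $r$ was reduced to a single exponential in~\cite{BG}. The scaling of the CRLB for colliding sources goes back to Lee~\cite{Lee}; see~\cite{WLJC} for a recent treatment. These bounds determine orders of magnitude and leave factors that depend on $r$.

The closest result is due to Demanet and Nguyen~\cite{DN}. For fixed $r$, they show by perturbation that consecutive grid points minimize the smallest singular value when the grid is fine enough. Their threshold is not quantified and may depend on $r$. We know of no earlier version that is uniform in $r$, for either $\bB_1$ or $\bB_2$.

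For general PSFs, bounds by bandlimited approximation appear in~\cite{F23,GFL}. For the Gaussian, the extremal minorant of~\cite{CLV} gives the best bound on $\sigma_{\min}(\bV_0)$ that is uniform in $r$. It does not identify the worst case for a given $r$, and it decays too slowly to be applied to $\bW$.

\subsection{Extremality of Equispaced Sources}

\begin{definition}[Worst Case]\label{def:worst}
Equispaced sources are a \emph{worst case} for $\bB_\mu$ if, for every $\alpha$-separated $\btau$ with $r$ entries, the matrices $\bB=\bB_\mu(\btau)$ and $\bB^0=\bB_\mu(\btau^0)$ satisfy
\begin{gather*}
\lambda_{\max}(\bB)\le\lambda_{\max}(\bB^0),\qquad \tr\bB\le\tr\bB^0,\\
\max_iB_{ii}\le\max_iB^0_{ii}.
\end{gather*}
\end{definition}

\begin{theorem}[Fourier Model]\label{thm:fourier}
Let $\mu\in\{1,2\}$, $2\le r\le N/\mu$ and $0<\alpha\le\mu/16$. Then equispaced sources are a worst case for $\bB_\mu$. All three inequalities are strict unless $\btau$ is a translate of $\btau^0$, up to relabeling.

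If the $\alpha$-separated sources satisfy $\tau_1<\dots<\tau_r\le\tau_1+3/4$, then moreover
\begin{equation}\label{eq:entry}
|B_{ij}|\le|B^0_{ij}|\qquad\text{for all }i,j.
\end{equation}
\end{theorem}

Thus a nonconvex optimization over $r$ locations reduces to one explicit block Toeplitz matrix. The sources need not lie on a grid or in a common cluster, and $r$ may be proportional to $N$.

Taking $\mu=1$ and $\tau_\ell=x_\ell/N$, and letting $N\to\infty$, gives a sharp inequality for exponential sums. If $x_1,\dots,x_r\in\bbR$ have gaps at least $\alpha$, with $\alpha\le1/16$, then
\[
\int_{-1/2}^{1/2}\Big|\sum_{\ell}a_\ell e^{\mathrm{i}2\pi x_\ell\xi}\Big|^2d\xi\ge\lambda_{\min}(\bm P)\,\|\ba\|_2^2 .
\]
Here $\bm P=[\sinc(\alpha(i-j))]_{i,j\le r}$ is, up to scaling, the prolate matrix of Slepian~\cite{Sle}. The constant is attained for every $r$.

Some restriction on $\alpha$ is necessary. At $\alpha=1$ the columns of $\bV_0(\btau^0)$ are orthonormal, so equispaced sources are the \emph{best} case for $\bB_1$. We have not optimized the constant $1/16$.

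The next two results hold at every separation. The function $K$ is \emph{totally positive} if $\det[K(x_a-y_b)]\ge0$ for all increasing finite sequences $\bx,\by$ of equal length. This holds when $\psi$ is a Gaussian, a hyperbolic secant, or a convolution of at least two one-sided exponentials~\cite{Kar}.

\begin{theorem}[Totally Positive PSFs]\label{thm:tp}
In the convolution model, let $\alpha>0$ and let $\tau_1<\dots<\tau_r$ be $\alpha$-separated.
\begin{enumerate}
\item If $K$ is totally positive, then $[\bB_2(\btau)]_{ii}\le[\bB_2(\btau^0)]_{ii}$ for every $i$.
\item If $K(t)=e^{-t^2/2}$, then \eqref{eq:entry} holds for $\bB_1$, and equispaced sources are a worst case for $\bB_1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal Stability Constant]\label{thm:gauss}
For $\alpha>0$ let
\[
h(\alpha)=\sum_{m\in\bbZ}(1-m^2\alpha^2)\,e^{-m^2\alpha^2/2}.
\]
Then $h(\alpha)>0$. In the convolution model with $K(t)=e^{-t^2/2}$,
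\begin{equation}\label{eq:gaussfull}
\inf\lambda_{\min}(\bJ)=\sigma^{-2}h(\alpha).
\end{equation}
If $K(t)=\int e^{-st^2/2}\,d\nu(s)$ for a probability measure $\nu$ on $(0,\infty)$ with finite mean $\bar s$, then
\begin{equation}\label{eq:mixture}
\inf\frac1{\lambda_{\max}(\bB_2)}=\frac1{\bar s}\int s\,h(\alpha\sqrt s)\,d\nu(s).
\end{equation}
The infima run over all $r$, all $\alpha$-separated $\btau$ and all $|c_\ell|\ge1$. They are approached by equispaced unit sources as $r\to\infty$.
\end{theorem}

Formula \eqref{eq:mixture} covers the Lorentzian and Voigt line shapes.

\subsection{Proof of Theorem~\ref{thm:fourier}}

The hypotheses give $r\delta\le1/16$. The following lemma, proved in Section~\ref{sec:band}, says that sending a zero from the end of an equispaced block to the point $1/2$ at least halves the norm.

\begin{lemma}[Removal of a Zero]\label{lem:removal}
Under the hypotheses of Theorem~\ref{thm:fourier}, let $1\le m<r$. Let $Z_m$ be the multiset with $\mu-1$ copies of $0$ and $\mu$ copies of each of $\delta,\dots,(m-1)\delta$. Suppose that $g\in\cH'$ vanishes on $Z_m$, or on $Z_m$ with one copy of one point deleted. Then
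\begin{equation}\label{eq:removal}
\|g\cos\pi t\|\le\tfrac12\|g\,\phi_{m\delta}\|.
\end{equation}
By reflection, the same holds with $-\delta$ in place of $\delta$.
\end{lemma}

\emph{Step 1: the entries as minimal norms.}
Fix $i$. Put $x_k=\tau_k-\tau_i$ and $x_k^0=(k-i)\delta$. Call a function \emph{normalized} if $f(0)=1$ when $\mu=1$, and if $f(0)=0$ and $f'(0)=1$ when $\mu=2$. Since $\phi_x(0)=1$, the product $\phi_xg$ is normalized exactly when $g$ is. For a multiset $Y$ in $\bbT\setminus\{0\}$ with at most $\mu(r-1)$ elements, let
\[
E(Y)=\min\{\|f\|^2:\ f\in\cH\text{ normalized},\ f=0\text{ on }Y\}.
\]
Let $Z$ and $Z^0$ consist of $\mu$ copies of each $x_k$, respectively $x_k^0$, with $k\ne i$. Write $Z-x_j$ for $Z$ with one copy of $x_j$ deleted.

The least squared norm of an interpolant is the quadratic form of the inverse Gram matrix, evaluated at the data. Deleting a copy of $x_j$ leaves the datum $f^{(\mu-1)}(x_j)$ free. Hence, for $j\ne i$,
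\begin{equation}\label{eq:var}
B_{ii}=E(Z),\qquad B_{ii}-\frac{B_{ij}^2}{B_{jj}}=E(Z-x_j).
\end{equation}
Here we have dropped a positive factor that depends only on $N$ and $\mu$. The same identities relate $\bB^0$ to $Z^0$.

Write the minimizer for $E(Z^0)$ as $\phi_{x_j^0}g$. Then $g\cos\pi t$ is admissible for $E(Z^0-x_j^0)$, and Lemma~\ref{lem:removal} gives
\begin{equation}\label{eq:gamma}
\gamma:=\frac{E(Z^0-x_j^0)}{E(Z^0)}=1-\frac{(B^0_{ij})^2}{B^0_{ii}B^0_{jj}}\le\frac14 .
\end{equation}

\emph{Step 2: moving the zeros.}
Suppose that the sources have real representatives $\tau_1<\dots<\tau_r$ with $|x_k|\le3/4$ for all $k$. Then $x_k$ has the sign of $x_k^0$, and $|x_k|\ge|x_k^0|$. For $k\ne i$ put
\[
\lambda_k=\tan(\pi x_k^0)\cot(\pi x_k).
\]
If $|x_k|\le1/2$, then $0\le\lambda_k\le1$. If $|x_k|\ge1/4$, then $|\lambda_k|\le\tan(\pi/16)<1/5$. By \eqref{eq:phi},
\[
\phi_{x_k}=\lambda_k\phi_{x_k^0}+(1-\lambda_k)\cos\pi t .
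\]
So whenever Lemma~\ref{lem:removal} applies to $g$ at the point $x_k^0$,
\begin{equation}\label{eq:twosided}
q_k\|g\,\phi_{x_k^0}\|\le\|g\,\phi_{x_k}\|\le p_k\|g\,\phi_{x_k^0}\|,
\end{equation}
where
\[
p_k=|\lambda_k|+\frac{1-\lambda_k}2,\qquad q_k=\Big(\lambda_k-\frac{1-\lambda_k}2\Big)_+ .
\]
Both numbers are at most $1$, and $p_k<1$ unless $x_k=x_k^0$.

Turn $Z$ into $Z^0$ by replacing one copy of $x_k$ with $x_k^0$ at a time, in order of increasing $|k-i|$. Consider one replacement, and let $Y$ be the multiset of the other current points. The minima $E(Y+x_k)$ and $E(Y+x_k^0)$ run over $\phi_{x_k}g$ and $\phi_{x_k^0}g$ for the same functions $g$, namely the normalized $g\in\cH'$ that vanish on $Y$. By our ordering, $Y$ contains $\mu$ copies of each $x_l^0$ strictly between $0$ and $x_k^0$. Hence \eqref{eq:twosided} holds for all these $g$.

The same procedure turns $Z-x_j$ into $Z^0-x_j^0$. At most one of the required zeros is then missing, which the lemma allows. Set $U=\prod_{k\ne i}p_k^{2\mu}$ and $D=\prod_{k\ne i}q_k^{2\mu}$. Since $q_j\le1$, we obtain
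\begin{equation}\label{eq:UD}
B_{ii}\le U B^0_{ii},\qquad E(Z-x_j)\ge D\,E(Z^0-x_j^0).
\end{equation}

\emph{Step 3: the entrywise bound.}
Assume $\tau_r-\tau_1\le3/4$. Step 2 then applies to every index, so $B_{ii}\le B_{ii}^0$ for all $i$. For $j\ne i$, \eqref{eq:var}, \eqref{eq:gamma} and \eqref{eq:UD} give
\[
B_{ij}^2/B_{jj}\le B^0_{ii}\,(U-\gamma D).
\]
We claim that $U-\gamma D\le1-\gamma$. If some $\lambda_k<0$, then $p_k\le4/5$, so $U\le16/25<1-\gamma$. Otherwise let $e_k=(1-\lambda_k)/2$ and
\[
P(s)=\prod_{k\ne i}(1-se_k)_+^{2\mu},\qquad s\ge0.
\]
This product of nonnegative, nonincreasing, convex functions is convex. It has $P(0)=1$, $P(1)=U$ and $P(3)=D$. Therefore $1-D\le3(1-U)$, and the claim follows from $3\gamma\le1$. We conclude that
\[
B_{ij}^2\le B_{jj}^0B_{ii}^0(1-\gamma)=(B_{ij}^0)^2,
\]
which is \eqref{eq:entry}.

\emph{Step 4: the eigenvalue.}
View $\bB^0$ as the Gram matrix of $r$ real vectors. By \eqref{eq:gamma}, we can change their signs so that each makes an angle of at most $\pi/6$ with the first. Any two then make an acute angle. So $\bB^0$ is similar to the entrywise positive matrix $|\bB^0|$. Testing $|\bB^0|$ on the vector $[(B_{ii}^0)^{1/2}]_i$ and using \eqref{eq:gamma} also gives
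\begin{equation}\label{eq:trace}
\lambda_{\max}(\bB^0)\ge\tfrac{\sqrt3}2\tr\bB^0.
\end{equation}

Suppose that some gap between cyclically consecutive sources is at least $1/4$. Cutting the torus there puts us in the setting of Step 3. The Perron--Frobenius theorem gives
\[
\lambda_{\max}(\bB)\le\lambda_{\max}(|\bB|)\le\lambda_{\max}(|\bB^0|)=\lambda_{\max}(\bB^0).
\]
If $\btau$ is not a translate of $\btau^0$, then for each $i$ some $p_k<1$. All diagonal inequalities are then strict. So is the eigenvalue inequality, because $|\bB^0|$ is entrywise positive.

\emph{Step 5: sources spread around the torus.}
It remains to treat the case where all gaps are smaller than $1/4$. Call a source \emph{far} from $\tau_i$ if its distance to $\tau_i$ is at least $1/4$. Let $F_i$ be the number of such sources. They are the sources in a closed arc of length $1/2$, so $F_i\ge2$.

Take representatives in $(\tau_i-\frac12,\tau_i+\frac12]$, and let $\pi_i$ be the rank of $\tau_i$ among them. Apply Step 2 with this labeling. Each far source has $p_k\le3/5$, so
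\begin{equation}\label{eq:far}
B_{ii}\le(9/25)^{F_i}\,B^0_{\pi_i\pi_i}.
\end{equation}

We claim that at most $2F_i+1$ indices $j$ have $\pi_j=\pi_i$. At most $F_i$ of them are far from $\tau_i$. The others have representatives $t\in(\tau_i-\frac14,\tau_i+\frac14)$. With $A(t)=\sum_k\lfloor t-\tau_k\rfloor$, each of them satisfies $A(t)-A(t-\frac12)=\pi_i$. Their values $A(t)$ are distinct, so their values $A(t-\frac12)$ are distinct. But $A$ has at most $F_i$ jumps on $(\tau_i-\frac34,\tau_i-\frac14)$. There are thus at most $F_i+1$ of them, which proves the claim.

Now sum \eqref{eq:far} over each class of indices with equal rank. For $F\ge2$ we have $(2F+1)(9/25)^F<0.65$, so
\[
\lambda_{\max}(\bB)\le\tr\bB\le0.65\,\tr\bB^0<\lambda_{\max}(\bB^0)
\]
by \eqref{eq:trace}. Together with \eqref{eq:far}, this gives the three strict inequalities. \qed

\section{Relationship with Bandlimited Approximation}\label{sec:band}

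\subsection{The Box Problem with Prescribed Zeros}

The stability proof in~\cite{FM} uses a minorant of a box that has positive integral. Lemma~\ref{lem:removal} comes from the opposite situation. A sufficiently short box has no such minorant, because a bandlimited function cannot have most of its $L_1$ mass there. This is the concentration principle of Logan; see~\cite{DL}. We show that prescribed zeros extend it to boxes whose length is proportional to the number of zeros.

\begin{proposition}[Concentration with Zeros]\label{prop:conc}
Let $G$ be a trigonometric polynomial of degree at most $N-1$, and let $I=[c-\ell,c+\ell]$ with $0<\ell<1/2$. Suppose that $G$ has zeros $z_1,\dots,z_p$ in the interior of $I$ with
\begin{equation}\label{eq:zerocond}
\sum_{k=1}^p\Big(1-\frac{|z_k-c|}{\ell}\Big)\ge2N\artanh(\sin\pi\ell).
\end{equation}
Then $\int_I|G|\le\int_{\bbT\setminus I}|G|$.
\end{proposition}

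\begin{proof}
We use the Fej\'er--Riesz inequality~\cite[Thm.~3.13]{Dur}: if $\Phi$ is holomorphic near the closed unit disk, then
\begin{equation}\label{eq:FR}
\int_{-1}^1|\Phi(w)|\,dw\le\frac12\int_{|w|=1}|\Phi(w)|\,|dw| .
\end{equation}

Take $c=0$, and put $s=\tan\pi t$ and $L=\tan\pi\ell$. Then $G(t)\,dt=P(s)(1+s^2)^{-N}ds$ for a polynomial $P$ of degree at most $2N-2$. The map $s(w)=2Lw/(1+w^2)$ sends $(-1,1)$ onto $(-L,L)$. It sends each of the upper and lower unit half-circles once onto the rest of the extended real line. Put
\[
R(w)=P(s(w))\,(1+s(w)^2)^{-N}s'(w).
\]
For $\Phi=R$, the two sides of \eqref{eq:FR} are $\int_I|G|$ and $\int_{\bbT\setminus I}|G|$.

The function $R$ is regular at $w=\pm\mathrm{i}$, since $s'=O(s^2)$ there. Its only possible poles in the closed disk are $\pm\mathrm{i}\beta$, of order at most $N$, where $\beta\in(0,1)$ satisfies $(1-\beta^2)/(1+\beta^2)=\sin\pi\ell$. It vanishes at the points $w_k\in(-1,1)$ with $s(w_k)=\tan\pi z_k$. Let $b_k(w)=(w-w_k)/(1-w_kw)$ and
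\[
\Phi(w)=R(w)\Big(\frac{w^2+\beta^2}{1+\beta^2w^2}\Big)^N\prod_{k=1}^pb_k(w)^{-1}.
\]
This function is holomorphic near the closed disk, and $|\Phi|=|R|$ on the circle. It suffices to show that $|\Phi|\ge|R|$ on $(-1,1)$.

For such $w$, put $y=(1-w^2)/(1+w^2)\in(0,1]$. By convexity of $\artanh$ on $[0,1)$,
\begin{equation}\label{eq:pole}
\frac{w^2+\beta^2}{1+\beta^2w^2}=\frac{1-y\sin\pi\ell}{1+y\sin\pi\ell}\ge e^{-2y\artanh(\sin\pi\ell)}.
\end{equation}
Next put $u=s(w)/L$ and $u_k=s(w_k)/L$, both in $(-1,1)$. Since $-\log b=\artanh\frac{1-b^2}{1+b^2}$ for $0<b\le1$,
\begin{equation}\label{eq:zero}
-\log|b_k|\ge\frac{1-b_k^2}{1+b_k^2}=\frac{y\sqrt{1-u_k^2}}{1-uu_k}\ge y\,(1-|u_k|).
\end{equation}
Convexity of the tangent gives $|u_k|\le|z_k|/\ell$. Now \eqref{eq:zerocond}, \eqref{eq:pole} and \eqref{eq:zero} yield $|\Phi|\ge|R|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:removal}}

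Let $x=m\delta\le1/16$ and $G=(\phi_x^2-4\cos^2\pi t)\,|g|^2$. This is a trigonometric polynomial of degree at most $N-1$, and we must show that $\int_\bbT G\ge0$. Its first factor equals
\[
\frac{\cos^2\pi t}{\tan^2\pi x}\,(\tan\pi t+\tan\pi x)(\tan\pi t-3\tan\pi x).
\]
Since $3\tan\pi x\le\tan3\pi x$, we have $G\ge0$ outside the interior of $I=[-x,3x]$.

Suppose first that $\mu m\le4$. Then $I$ has length $4m\alpha/N\le1/N$. The integral of $G$ equals its mean over any $N$ equispaced points of $\bbT$, and we can choose them outside the interior of $I$. So $\int_\bbT G\ge0$.

If $\mu m\ge5$, we apply Proposition~\ref{prop:conc} with $c=x$ and $\ell=2x\le1/8$. The function $\ell\mapsto\artanh(\sin\pi\ell)$ is convex and vanishes at $0$, and $\artanh(\sin\frac\pi8)<0.41$. Hence
\[
N\artanh(\sin\pi\ell)\le0.41\cdot8N\ell\le0.41\,\mu m .
\]
Each zero of $g$ counts twice in $G$. A zero at $k\delta$ has weight $(m+k)/(2m)$ in \eqref{eq:zerocond}. It is therefore enough that the zeros of $g$ have total weight at least $0.41\,\mu m$.
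\begin{itemize}
\item For $\mu=1$ the total, after one deletion, is at least $\frac34(m-1)-1+\frac1{2m}$. This is $2.1$ for $m=5$, and it exceeds $0.41m$ for all $m\ge5$.
\item For $\mu=2$ the total is at least $\frac32m-2$. This exceeds $0.82m$ for all $m\ge3$.
\end{itemize}
Thus $\int_\bbT G\ge\int_{\bbT\setminus I}|G|-\int_I|G|\ge0$. \qed

\subsection{A Second-Order Minorant: Proof of Theorem~\ref{thm:gauss}}

We follow the scheme of~\cite{FM}, with a Gaussian in place of the box. The minorant below belongs to the family of extremal functions of Carneiro and Littmann~\cite{CL}, for the weight $x^2$. The point here is the identity \eqref{eq:moments}, which makes the bounds on amplitudes and on locations coincide. For completeness we construct the function by Hermite interpolation, in the manner of~\cite{CK}.

\begin{lemma}\label{lem:minorant}
For $\beta>0$ there is an even $1$-bandlimited function $F$ with $F(x)\le e^{-\beta x^2}$, $F(x)=O(x^{-4})$, and
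\begin{equation}\label{eq:moments}
\int F=2\beta\int x^2F=2\beta\sum_{k\in\bbZ}k^2e^{-\beta k^2}.
\end{equation}
\end{lemma}

\begin{proof}
Interpolate $e^{-\beta y}$ and its derivative at $y=1,4,\dots,M^2$ by a polynomial $P_M$ of degree at most $2M-1$. The derivative of order $2M$ of $e^{-\beta y}$ is positive, so the remainder formula gives $P_M(y)\le e^{-\beta y}$. Explicitly,
\[
P_M(y)=\sum_{k=1}^Me^{-\beta k^2}\frac{\Pi_M(y)^2\,[1-c_{k,M}(y-k^2)]}{\Pi_M'(k^2)^2\,(y-k^2)^2},
\]
where $\Pi_M(y)=\prod_{j=1}^M(1-y/j^2)$ and $c_{k,M}=\beta+2\sum_{1\le j\le M,\,j\ne k}(k^2-j^2)^{-1}$.

As $M\to\infty$, we have $\Pi_M(x^2)\to\sinc x$, and $|\Pi_M'(k^2)|$ decreases to $1/(2k^2)$. The $c_{k,M}$ are uniformly bounded and have limits $c_k$. By dominated convergence, $P_M(x^2)$ tends to
\[
F(x)=\sinc^2x\sum_{k\ge1}4k^4e^{-\beta k^2}\,\frac{1-c_k(x^2-k^2)}{(x^2-k^2)^2}.
\]
The $k$th term is entire of exponential type $2\pi$. On $\bbR$ it is bounded by $Ck^Ce^{-\beta k^2}/(1+x^4)$ for a constant $C$. So $F$ is a $1$-bandlimited minorant with the stated decay. It agrees with $e^{-\beta x^2}$, in value and derivative, at every nonzero integer.

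The functions $F$, $x^2F$ and $(xF)'$ are integrable and $1$-bandlimited, the last by Bernstein's inequality. By Poisson summation, their integrals equal their sums over $\bbZ$. This evaluates $\int x^2F$. Since $\int(xF)'=0$, it also gives
\[
\int F=\sum_kF(k)=-\sum_kkF'(k)=2\beta\sum_kk^2e^{-\beta k^2}.\qedhere
\]
\end{proof}

Let $K(t)=e^{-t^2/2}$ and $\beta=2\pi^2/\alpha^2$. By Parseval's identity, $\|\bV_0\ba+\bV_1\bb\|^2$ equals
\[
\sqrt{\frac\beta\pi}\int e^{-\beta x^2}\Big|\sum_\ell\big(a_\ell-\mathrm{i}\sqrt{2\beta}\,xb_\ell\big)e^{-\mathrm{i}2\pi x\tau_\ell/\alpha}\Big|^2dx .
\]
Replace $e^{-\beta x^2}$ by $F$ and expand the square. The terms with two different sources vanish, because $\widehat F$ is $C^2$ and is supported in $[-1,1]$. The terms with $\int xF$ vanish because $F$ is even. By \eqref{eq:moments},
\begin{equation}\label{eq:gaussineq}
\|\bV_0\ba+\bV_1\bb\|^2\ge h(\alpha)\big(\|\ba\|_2^2+\|\bb\|_2^2\big).
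\end{equation}
Here we used Poisson summation in the form
\[
0<2\beta\sqrt{\beta/\pi}\sum_kk^2e^{-\beta k^2}=-\sum_mK''(m\alpha)=h(\alpha).
\]
For $\btau^0$, $\ba=\bm0$ and $\bb=r^{-1/2}\bm1$, the left side of \eqref{eq:gaussineq} is
\begin{equation}\label{eq:fejer}
\sum_{|m|<r}\Big(1-\frac{|m|}r\Big)(1-m^2\alpha^2)\,e^{-m^2\alpha^2/2},
\end{equation}
which tends to $h(\alpha)$. Since $|c_\ell|\ge1$, this proves \eqref{eq:gaussfull}.

For a mixture, $\|\psi'\|^2=\bar s$, and the form $\|\bV_0\ba+\sqrt{\bar s}\,\bV_1\bb\|^2$ is linear in $K$. By \eqref{eq:gaussineq} and scaling, its value for the kernel $e^{-st^2/2}$ is at least $s\,h(\alpha\sqrt s)\|\bb\|_2^2$. The Schur complement formula gives
\[
1/\lambda_{\max}(\bB_2)=\min_{\|\bb\|_2=1}\min_{\ba}\|\bV_0\ba+\bV_1\bb\|^2 .
\]
Integrating over $s$ proves the lower bound in \eqref{eq:mixture}. The same test vectors give the upper bound. Dominated convergence applies because \eqref{eq:fejer} is $O(1+1/\alpha)$ uniformly in $r$. \qed

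\section{Proof of Theorem~\ref{thm:tp}}\label{sec:tp}

A smooth kernel is \emph{extended totally positive} (ETP) if $\det[K(x_a-y_b)]>0$ for all nondecreasing $\bx,\by$. Repeated points stand for successive derivatives in the corresponding variable. The kernels $e^{xy}$ and $e^{-(x-y)^2/2}$ are ETP~\cite{Kar}.

\emph{Part 1.}
The argument is a zero count of the kind that is standard for Chebyshev systems. Assume first that $K$ is ETP. Let $\bm G$ be the Gram matrix, in the Hilbert space with reproducing kernel $K$, of the functionals $f(\tau_1),f'(\tau_1),\dots,f(\tau_r),f'(\tau_r)$ in this order. Up to a factor independent of $\btau$, the entries of $\bB_2$ are $B_{ik}=[\bm G^{-1}]_{2i,2k}$. They are positive, by Cramer's rule and the ETP property.

Let $f$ be the function of least norm with $f'(\tau_i)=1$ and all other data zero. Then
\[
f(t)=\sum_k\big(a_k+B_{ik}\,\partial_{\tau_k}\big)K(t-\tau_k)
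\]
for some real $a_k$. By the ETP property, $f$ has at most $2r-1$ real zeros, and that many are prescribed. So $f(t)$ has the sign of $t-\tau_i$ away from the sources. Hence $(\tau_k-\tau_i)f''(\tau_k)\ge0$.

For $k\ne i$, differentiating $\bm G^{-1}$ gives
\[
\frac{\partial B_{ii}}{\partial\tau_k}=-2a_kf'(\tau_k)-2B_{ik}f''(\tau_k)=-2B_{ik}f''(\tau_k).
\]
Thus $B_{ii}$ does not increase when $\tau_k$ moves away from $\tau_i$. Translate $\btau^0$ so that $\tau_i^0=\tau_i$, and follow the segment from $\btau^0$ to $\btau$. The order is preserved and no source moves toward $\tau_i$, which proves the claim.

For a general totally positive $K$, convolve twice with a narrow Gaussian. By the composition formula~\cite{Kar}, each confluent minor of the new kernel is an integral over increasing $\bx,\by$. The integrand is $\det[K(x_a-y_b)]$ times two positive Gaussian minors. This determinant is nonnegative, and it is positive near $\bx=\by$. So the new kernel is ETP. As the width tends to zero, it converges to $K$ in $C^2$, and the inequality passes to the limit.

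\emph{Part 2.}
We use the parametrization of a Gram matrix by reflection coefficients~\cite{LK}. Let $e_a=(-1)^a\bv_0(\tau_a)$. For $a\le b$, let $u_{ab}$ be the normalized component of $e_b$ orthogonal to $e_a,\dots,e_{b-1}$. Let $v_{ab}$ be the normalized component of $e_a$ orthogonal to $e_{a+1},\dots,e_b$. For $a<b$ put $\rho_{ab}=-\langle u_{a+1,b},v_{a,b-1}\rangle$. Then
\begin{equation}\label{eq:levinson}
\begin{aligned}
u_{ab}&=(1-\rho_{ab}^2)^{-1/2}\,(u_{a+1,b}+\rho_{ab}\,v_{a,b-1}),\\
v_{ab}&=(1-\rho_{ab}^2)^{-1/2}\,(v_{a,b-1}+\rho_{ab}\,u_{a+1,b}).
\end{aligned}
\end{equation}

Let $\bx=(\tau_a,\dots,\tau_{b-1})$ and $\by=(\tau_{a+1},\dots,\tau_b)$, and write $D(\bx,\by)=\det[e^{x_ky_l}]$. The Schur complement formula expresses $\rho_{ab}$ as a ratio of minors of $K$. The factors $e^{-x^2/2}$ cancel, and
\[
\rho_{ab}=\frac{D(\bx,\by)}{\sqrt{D(\bx,\bx)\,D(\by,\by)}}>0 .
\]
By \eqref{eq:levinson}, the coefficients of $u_{1b}$ in the basis $(e_a)$ are nonnegative and nondecreasing functions of all the $\rho$'s. The vectors $u_{11},\dots,u_{1r}$ are orthonormal. So the inverse Gram matrix $[(-1)^{i+j}B_{ij}]$ of $(e_a)$ is the sum of the outer products of their coefficient vectors. Its entries are therefore nonnegative and nondecreasing in the $\rho$'s as well. It remains to show that $\btau^0$ maximizes each $\rho_{ab}$.

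Let $M_{kl}=\partial_{x_k}\partial_{y_l}\log D$, a function of two increasing sequences. The Desnanot--Jacobi identity gives $M_{kl}=D_-D_+/D^2$. Here $D_-$ omits $x_k$ and $y_l$, and $D_+$ repeats them. So $M_{kl}>0$. The identity $D(\bx,\by+s\bm1)=e^{s\sum_kx_k}D(\bx,\by)$ gives $\sum_lM_{kl}=1$.

The gap vector $\bm d=\by-\bx$ has entries $d_k\ge\alpha$. Therefore
\begin{align*}
-2\log\rho_{ab}&=\int_0^1\!\!\int_0^1\sum_{k,l}d_kd_l\,M_{kl}(\bx+s\bm d,\bx+t\bm d)\,ds\,dt\\
&\ge(b-a)\,\alpha^2,
\end{align*}
with equality for $\btau^0$. This proves \eqref{eq:entry}. Since $\bB^0$ is similar to $|\bB^0|$, the eigenvalue bound follows from the Perron--Frobenius theorem. \qed

\section{Conclusion and Future Work}\label{sec:concl}

In the Fourier model, equispaced sources are the exact worst case of the CRLB on the locations when $\alpha\le1/8$, and of the Vandermonde matrix when $\alpha\le1/16$. This holds for every number of sources for which these bounds exist. For totally positive PSFs, the comparison of individual location bounds holds at every separation. For the Gaussian, the optimal stability constant of the FIM is $h(\alpha)$.

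Three questions remain open. First, we do not know how far Theorem~\ref{thm:fourier} extends into the rest of the unstable range, which is $1/8<\alpha<2$ for the locations. Second, that theorem does not cover the amplitudes when the locations are unknown, so it does not identify the minimizer of the smallest eigenvalue of the full FIM. Third, for the Gaussian we have found the worst case of $\lambda_{\max}(\bB_2)$ over all $r$, but not for each fixed $r$.

\begin{thebibliography}{99}
\bibitem{FM} M. Ferreira Da Costa and U. Mitra, ``On the stability of super-resolution and a Beurling--Selberg type extremal problem,'' in \emph{Proc. IEEE ISIT}, 2022, arXiv:2202.02932.
\bibitem{Hock} M. Hockmann, ``Analysis of the sparse super resolution limit using the Cram\'er--Rao lower bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, pp.~390--395, 2025.
\bibitem{Don} D. L. Donoho, ``Superresolution via sparsity constraints,'' \emph{SIAM J. Math. Anal.}, vol.~23, 1992.
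\bibitem{Moi} A. Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \emph{Proc. STOC}, 2015.
\bibitem{DN} L. Demanet and N. Nguyen, ``The recoverability limit for superresolution via sparsity,'' arXiv:1502.01385, 2015.
\bibitem{LL} W. Li and W. Liao, ``Stable super-resolution limit and smallest singular value of restricted Fourier matrices,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~51, pp.~118--156, 2021.
\bibitem{BDGY} D. Batenkov, L. Demanet, G. Goldman, and Y. Yomdin, ``Conditioning of partial nonuniform Fourier matrices with clustered nodes,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~41, pp.~199--220, 2020.
\bibitem{BG} D. Batenkov and G. Goldman, ``Single-exponential bounds for the smallest singular value of Vandermonde matrices in the sub-Rayleigh regime,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~55, 2021.
\bibitem{Lee} H. B. Lee, ``The Cram\'er--Rao bound on frequency estimates of signals closely spaced in frequency,'' \emph{IEEE Trans. Signal Process.}, vol.~40, 1992.
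\bibitem{WLJC} C. Wen, J. Lu, Q. Jiang, and C. K. Chui, ``Fisher information and the minimum mean-square error for locating closely spaced point sources,'' arXiv:2610.32018, 2026.
\bibitem{F23} M. Ferreira Da Costa, ``Second-order Beurling approximations and super-resolution from bandlimited functions,'' in \emph{Proc. SampTA}, 2023.
\bibitem{GFL} J. Gabet, M. Ferreira Da Costa, and K. Lee, ``Spectral conditioning of weighted multivariate Vandermonde operators via radial Beurling--Selberg approximation,'' arXiv:2611.18900, 2026.
\bibitem{CLV} E. Carneiro, F. Littmann, and J. D. Vaaler, ``Gaussian subordination for the Beurling--Selberg extremal problem,'' \emph{Trans. Amer. Math. Soc.}, vol.~365, 2013.
\bibitem{Sle} D. Slepian, ``Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case,'' \emph{Bell Syst. Tech. J.}, vol.~57, 1978.
\bibitem{Kar} S. Karlin, \emph{Total Positivity}, vol.~I. Stanford Univ. Press, 1968.
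\bibitem{DL} D. L. Donoho and B. F. Logan, ``Signal recovery and the large sieve,'' \emph{SIAM J. Appl. Math.}, vol.~52, 1992.
\bibitem{Dur} P. L. Duren, \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem{CL} E. Carneiro and F. Littmann, ``Extremal functions in de Branges and Euclidean spaces,'' \emph{Adv. Math.}, vol.~260, pp.~281--349, 2014.
\bibitem{CK} H. Cohn and A. Kumar, ``Universally optimal distribution of points on spheres,'' \emph{J. Amer. Math. Soc.}, vol.~20, 2007.
\bibitem{LK} H. Lev-Ari and T. Kailath, ``Lattice filter parametrization and modeling of nonstationary processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.
\end{thebibliography}

\end{document}
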